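# Instance-Optimal Concentration Bounds for Bayesian Identification of Linear Systems with Log-Concave Disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the posterior distribution and the maximum a posteriori estimator of a linear system with $n$ states, observed over $N$ rollouts of length $T$ under $L$ alternating state-feedback controllers. Kim, Kim and Yang proved concentration as $N\to\infty$ for twice differentiable, strongly log-concave disturbance densities. We prove a finite-sample bound with universal constants for every log-concave density, every system, every $T\ge L+2$ and every $N\ge n$. It yields the Fisher information rate for smooth disturbances and the rate $1/(NT)$ for disturbances that are uniform on a cube. At a fixed confidence level, and with a number of rollouts proportional to the number of parameters or larger, the bound is locally minimax at every system up to a factor $O(\log 2n)$. This factor disappears when the disturbance has independent coordinates. With $n-1$ rollouts, the posterior can be inconsistent.**

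## I. Introduction

The accuracy with which a linear system $x_{t+1}=Ax_t+Bu_t+w_t$ can be identified depends on the shape of the disturbance distribution as well as on its covariance. Bayesian and likelihood methods use this shape, but most finite-sample theory concerns least squares, which does not.

For a single trajectory, [2], [3] bound the least squares error under spectral conditions. Some condition is needed, because repeated explosive eigenvalues can make that estimator inconsistent [3], [4]. With multiple trajectories, [5] removes the stability requirement for sub-Gaussian noise once the number of rollouts is a large multiple of the regressor dimension. More recently, [6] obtains bounds that match the limiting covariance of least squares. For non-Gaussian noise, however, least squares can be far from optimal.

Several works exploit the noise distribution. In [7], maximum likelihood from many trajectories attains the Fisher information rate up to logarithms, with regression under non-Gaussian product noise as one application. The likelihood must be twice differentiable. The analysis also begins by treating each rollout as one sample, so it needs more rollouts than parameters. The single-trajectory analysis in [8] assumes a stable system and a smooth positive density. For bounded noise, set membership estimation attains the rate $1/T$ up to logarithms [9], and this rate is optimal [10]. For independent observations, the Hellinger distance is known to describe the smooth and nonsmooth regimes together; see [11] for the asymptotic theory and [12] for finite-sample scalar location estimation.

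The work closest to ours is that of Kim, Kim and Yang [1]. They alternate $L$ linear controllers and assume a twice differentiable, strongly log-concave density and an identifiable model. Their Theorem 2 bounds by $\delta$ the limit superior, as $N\to\infty$, of the probability that a posterior sample or the maximum a posteriori (MAP) estimator leaves a fixed ball around the true parameter, provided $T$ is large enough.

In this paper, we keep their algorithm, assume only log-concavity, and prove a finite-sample theorem. Let $k$ be the number of parameters. We measure the error by an explicit functional $D$ that dominates the expected squared Hellinger distance summed over all transitions. Apart from a prior term, our bound reads

$$D(\theta-\theta_*)\le C\big(k\log(2b)+b\log(1/\delta)\big),$$

where $b\le n$ is the size of the largest block of dependent noise coordinates. It holds from $C(n+\log^2(k/\delta))$ rollouts on, although $k>n^2$, and down to $N=n$ with an extra factor polynomial in $k/\delta$. The constant depends on neither the horizon, the system nor the density. Section IV gives a local minimax lower bound and shows that $n$ rollouts are necessary.

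The main difficulty is to bound the normalizing constant of the posterior from below. The usual argument [13] relies on Kullback–Leibler neighborhoods, which can consist of a single point here. Instead, we symmetrize the likelihood and separate its dependent factors with the Gaussian correlation inequality [15].

## II. Preliminaries

### A. Linear Systems with Log-Concave Disturbances

Consider

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Put $d:=n+m$, $k:=nd$ and $z_t:=(x_t,u_t)$. We identify $n\times d$ matrices with vectors in $\mathbb R^k$, write $|\cdot|$ for the Euclidean norm, and let $\theta_*:=[A\ \ B]$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines.

*Assumption 1:* The $w_t$ are i.i.d. with mean zero and a known log-concave probability density function (pdf) $p_w$, taken upper semicontinuous. Their covariance is denoted by $W$.

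Fix a factorization $p_w(w)=|\det E|\prod_jp_j(E_jw)$ into pdfs, where the matrices $E_j\in\mathbb R^{n_j\times n}$ stack to an invertible matrix $E$. Let $b:=\max_jn_j$.

*Remark 1:* One may always use a single block, so that $b=n$. If the coordinates are independent in some basis, one may take $b=1$. This covers all three disturbances tested in [1].

We use four standard facts.

- **(F1)** Marginals and convolutions of log-concave functions are log-concave [17]. Thus every $a^\top z_t$ is centered and log-concave.
- **(F2)** A centered log-concave real variable $X$ with variance $\sigma^2>0$ has pdf at most $1/\sigma$, and $\|X\|_{L^p}\le Cp\sigma$ for $p\ge1$ [18].
- **(F3)** If a pdf on $\mathbb R^k$ is proportional to $e^{-V}$, where $V$ is convex and attains its minimum, then $\{V\ge\min V+u\}$ has mass at most $2^ke^{-u/2}$. Indeed, when $V(0)=\min V=0$, the inequality $V(x/2)\le V(x)/2$ gives $\int e^{-V/2}\le2^k\int e^{-V}$.
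- **(F4)** For a centered Gaussian measure $\gamma$ and finitely many bounded, even, log-concave functions $f_i$, we have $\mathbb E_\gamma\prod_if_i\ge\prod_i\mathbb E_\gamma f_i$. This follows by applying Royen's theorem [15] to level sets and iterating.

### B. The Information Functional

For $v\in\mathbb R^n$, define

$$\rho_j(v):=\int\sqrt{p_j(y)p_j(y-E_jv)}\,dy,\qquad \rho:=\prod_j\rho_j,\qquad h^2:=1-\rho,\qquad \psi:=-\log\rho .$$

Thus $h^2(v)$ is the squared Hellinger distance between $p_w$ and its translate by $v$. By (F1), $\psi$ is convex, possibly with infinite values, and $\psi(0)=0$.

Let $\mu_j$ be the law of $E_j^\top\zeta$, where the pdf of $\zeta$ is the squared modulus of the unitary Fourier transform of $\sqrt{p_j}$. Plancherel's identity gives $\rho_j(v)=\int\cos(\xi^\top v)\,d\mu_j(\xi)$. Set

$$\mu:=\sum_j\mu_j,\qquad \chi(u):=(1+u)^{1/4}-1,\qquad H_j(v):=\int\chi\big((\xi^\top v)^2\big)\,d\mu_j,\qquad H:=\sum_jH_j .$$

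For $N$ rollouts of length $T$, let $\Sigma_t:=\mathbb E[z_tz_t^\top]$ under $\theta_*$. The *information functional* is

$$D(\Delta):=\sum_{t=2}^{T-1}D_t(\Delta),\qquad D_t(\Delta):=N\int\chi(\xi^\top\Delta\Sigma_t\Delta^\top\xi)\,d\mu(\xi).$$

For $\lambda\ge0$, we also write $D^\lambda(\Delta):=D(\Delta)+\lambda|\Delta|^2$.

The function $\chi$ is increasing, concave and subadditive. It satisfies $\chi(u)\le\min\{u,u^{1/4}\}$, and $s\chi(u)\le\chi(su)\le s^{1/4}\chi(u)$ for $s\in[0,1]$. Hence each $G\in\{H_j,H,D_t,D,D^\lambda\}$ obeys

$$s^2G(x)\le G(sx)\le\sqrt s\,G(x),\qquad G\Big(\sum_{i=1}^la_ix_i\Big)\le l\sum_{i=1}^lG(x_i) \tag{1}$$

for $s\in[0,1]$ and $|a_i|\le1$.

*Lemma 1:* We have $1-\rho_j\le5H_j$, $h^2\le5H$ and $H\le9\psi$. The functional $D$ is finite and continuous, and

$$N\,\mathbb Eh^2(\Delta z_t)\le5N\,\mathbb EH(\Delta z_t)\le5D_t(\Delta). \tag{2}$$

Moreover, $h^2(v)\ge|W^{-1/2}v|^2/10$ whenever $|W^{-1/2}v|\le1$.

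*Proof:* Since $\chi(4)>2/5$, we have $1-\cos u\le\min\{u^2/2,2\}\le5\chi(u^2)$. This gives the first two inequalities, and Jensen's inequality then gives (2).

The bound $1-\cos x\ge x^2/3$ for $|x|\le1$ implies

$$\int_0^1s^{-3/2}(1-\cos su)\,ds\ge\tfrac29\chi(u^2).$$

Put $u=\xi^\top v$ and integrate against $\mu$. Since $\sum_j(1-\rho_j(sv))\le\psi(sv)\le s\psi(v)$, we obtain $H\le9\psi$. As $\psi$ is finite near zero, $\int|\xi|^{1/2}d\mu<\infty$. Hence $D$ is finite and continuous.

Finally, let $u=|W^{-1/2}v|>0$ and $X(w)=v^\top W^{-1}w/u$. By the Cauchy–Schwarz inequality,

$$u=\int\big(X(w)-u/2\big)\big(p_w(w-v)-p_w(w)\big)\,dw\le\sqrt{2h^2(v)}\cdot2\sqrt{1+u^2/4}.$$

Therefore $h^2(v)\ge u^2/(8+2u^2)$. ■

## III. Finite-Sample Identification via Posterior Update

### A. Algorithm and Excitation

The algorithm of [1] fixes gains $K_1,\dots,K_L\in\mathbb R^{m\times n}$ and applies $u_t=K_ix_t$ when $t\equiv i\pmod L$. If the gains are random, we condition on them.

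*Assumption 2:* The horizon satisfies $q:=\lfloor(T-2)/L\rfloor\ge1$, and

$$\tilde\lambda_{\min}:=\lambda_{\min}\Big(\sum_{i=1}^L\begin{bmatrix}I_n\\K_i\end{bmatrix}W\begin{bmatrix}I_n\\K_i\end{bmatrix}^\top\Big)>0 .$$

Assumptions 1 and 2 are in force from now on. After $N$ independent rollouts, the posterior $\Pi$ for the prior $\mathcal N(0,\lambda^{-1}I_k)$ has pdf proportional to $e^{-\tilde U}$, where

$$\tilde U(\theta):=\frac\lambda2|\theta|^2-\sum_{\ell,t}\log p_w\big(x_{t+1}^{(\ell)}-\theta z_t^{(\ell)}\big).$$

Sums run over $1\le\ell\le N$ and $2\le t\le T-1$, since $z_1=0$. A MAP estimator $\tilde\theta$ is any minimizer of $\tilde U$.

We allow $\lambda=0$, which gives the flat prior and maximum likelihood. For $N\ge n$, the regressors span $\mathbb R^d$ almost surely. Then $\tilde U$ is finite near $\theta_*$ and grows at least linearly, so $\Pi$ and $\tilde\theta$ exist.

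The next lemma converts $D$ into a norm.

*Lemma 2:* Let $M$ be invertible, $\alpha\in[1,2]$ and $c_0>0$. Suppose that

$$h^2(v)\ge c_0|Mv|^\alpha\quad\text{whenever }|Mv|\le1. \tag{3}$$

Then, with $\omega(u):=\min\{u^{\alpha/2},u^{1/4}\}$,

$$D(\Delta)\ge c\,c_0N\max\Big\{q\,\omega\big(\tilde\lambda_{\min}|M\Delta|^2\big),\ \omega\Big(\sum_t|M\Delta\Sigma_t^{1/2}|^2\Big)\Big\}.$$

*Proof:* Lemma 1 and (1) give $H(v)\ge c_0\,\omega(|Mv|^2)/5$ for all $v$. By (F2) and Minkowski's inequality, $\mathbb E|M\Delta z_t|^4\le C(\mathbb E|M\Delta z_t|^2)^2$. The Paley–Zygmund inequality and (2) then give

$$D_t(\Delta)\ge c\,c_0N\,\omega\big(|M\Delta\Sigma_t^{1/2}|^2\big).$$

For $t\ge2$ we have $\mathbb E[x_tx_t^\top]\succeq W$, so the sum of $\Sigma_t$ over any $L$ consecutive times dominates $\tilde\lambda_{\min}I_d$. Both bounds now follow from the subadditivity of $\omega$. ■

By Lemma 1, condition (3) always holds with $M=W^{-1/2}$, $\alpha=2$ and $c_0=1/10$. In particular, $D$ grows at least like $|\Delta|^{1/2}$.

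Fix $\delta\in(0,1/2]$ and a sufficiently large universal constant $C_0$. Define

$$\kappa:=\begin{cases}1,&N\ge C_0\big(n+\log^2(k/\delta)\big),\\ k^6/\delta^3,&\text{otherwise,}\end{cases}\qquad\qquad \Psi(\Delta):=\sum_{\ell,t}\psi\big(\Delta z_t^{(\ell)}\big).$$

The following result replaces the Hessian bound of [1]. The Fourier representation reduces it to a statement about vectors in $\mathbb R^n$, which is why about $n$ rollouts suffice.

*Theorem 1:* Let $N\ge n$ and $r_0>0$. Put $\mathcal B:=\{D^\lambda\le r_0\}$ and $\|\Delta\|_{\mathcal B}:=\inf\{s>0:\Delta/s\in\mathcal B\}$. There is a universal $c_1\in(0,1]$ such that, with probability at least $1-\delta/4$,

$$\Psi(\Delta)+\frac\lambda8|\Delta|^2\ge\frac{c_1r_0}\kappa\,\|\Delta\|_{\mathcal B}\qquad\text{for all }\Delta\notin\mathcal B. \tag{4}$$

*Proof:* Fix $t$ and let $y_\ell:=(\mathbb E[x_tx_t^\top])^{-1/2}x_t^{(\ell)}$. These vectors are independent, isotropic and log-concave. Call $t$ *good* if

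$$\sum_\ell\chi\big((a^\top y_\ell)^2\big)\ge\tau N\chi(|a|^2)\qquad\text{for all }a\in\mathbb R^n. \tag{5}$$

We first show that, for some $\tau\in[c/\kappa,1]$, each $t$ is good with probability at least $1-\delta/(8k^2)$.

If $\kappa=1$, we use the small-ball argument of [19]. For a unit vector $a$, (F2) gives $\Pr(|a^\top y_\ell|\ge1/4)\ge1/2$. The sets $\{y:|a^\top y|\ge1/4\}$ have VC dimension $O(n)$. Hence, with probability at least $1-e^{-cN}$, each of them contains at least $N/4$ sample points. This gives (5) with $\tau=1/64$.

Otherwise, let $\epsilon:=\delta/(16nk^2)$. By (F2), with probability at least $1-2n\epsilon$, each of $y_1,\dots,y_n$ is at distance at least $\epsilon$ from the span of the other $n-1$. The rows of $[y_1\cdots y_n]^{-1}$ then have norm at most $1/\epsilon$, so

$$\sum_\ell(a^\top y_\ell)^2\ge\epsilon^2|a|^2/n .$$

Subadditivity and concavity of $\chi$ give (5) with $\tau=\epsilon^2/(nN)$. In this case $n\le\sqrt k$ and $N\le C\sqrt{k/\delta}$, so $\tau\ge c/\kappa$.

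Each $\xi^\top\Delta z_t^{(\ell)}$ equals $a^\top y_\ell$ for a vector $a$ that does not depend on $\ell$ and has $|a|^2=\xi^\top\Delta\Sigma_t\Delta^\top\xi$. Integrating (5) against $\mu$ and applying Lemma 1, we obtain, at every good time,

$$9\sum_\ell\psi\big(\Delta z_t^{(\ell)}\big)\ge\tau D_t(\Delta)\qquad\text{for all }\Delta .$$

To avoid a union bound over time, we use an Auerbach-type basis. Choose $\Delta_1,\dots,\Delta_k$ in the compact set $\mathcal B$ with maximal absolute determinant. By Cramer's rule, every $\Delta\in\mathcal B$ has coordinates in $[-1,1]$ in this basis. Thus (1) gives

$$\sup_{\mathcal B}D_t\le s_t:=k\sum_iD_t(\Delta_i),\qquad\sum_ts_t\le k^2r_0 .$$

The $s_t$ are deterministic. By Markov's inequality, their sum over the times that are not good is at most $r_0/2$ with probability at least $1-\delta/4$. On this event, $D^\lambda(\Delta)=r_0$ implies $\Psi(\Delta)+\lambda|\Delta|^2/8\ge\tau r_0/18$. The left side is convex and vanishes at zero, which proves (4). ■

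### B. Concentration Property

As in [14], we first work with the square root of the likelihood. Define

$$\Lambda(\Delta):=\prod_{\ell,t}\frac{p_w(w_t^{(\ell)}-\Delta z_t^{(\ell)})}{p_w(w_t^{(\ell)})},\qquad F(\Delta):=e^{-[\tilde U(\theta_*+\Delta)-\tilde U(\theta_*)]/2}.$$

Then $F$ is log-concave, and

$$F(\Delta)=\sqrt{\Lambda(\Delta)}\;e^{-\lambda\langle\theta_*,\Delta\rangle/2-\lambda|\Delta|^2/4}. \tag{6}$$

We compare $\int F$ with the finite deterministic quantity $\mathcal V(\beta):=\int e^{-\beta D^\lambda(\Delta)}d\Delta$. By (1) and a change of scale,

$$(\beta'/\beta)^{k/2}\le\mathcal V(\beta)/\mathcal V(\beta')\le(\beta'/\beta)^{2k}\qquad(0<\beta\le\beta'). \tag{7}$$

To apply (F4), we need a Gaussian measure adapted to $D^\lambda$. We extract one from a Gaussian mixture. Such mixtures were used to extend the correlation inequality in [16].

*Lemma 3:* For every $\beta>0$, there is a centered Gaussian pdf $\gamma$ on $\mathbb R^k$ with

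$$\gamma(0)\le2/\mathcal V(\beta),\qquad\mathbb E_\gamma D^\lambda\le6k/\beta .$$

*Proof:* We have $\chi(u)=\int_0^\infty(1-e^{-su})\,\nu(ds)$, where $\nu(ds)=s^{-5/4}e^{-s}ds/(4\Gamma(3/4))$. For each $t$, take an independent Poisson process of points $(\xi,s)$ with intensity $\beta N\,\mu\otimes\nu$. Define the random quadratic form

$$Q(\Delta):=\beta\lambda|\Delta|^2+\sum_t\sum_{(\xi,s)}s\,\xi^\top\Delta\Sigma_t\Delta^\top\xi .$$

By Campbell's theorem, $Q$ is almost surely finite and $\mathbb Ee^{-Q(\Delta)}=e^{-\beta D^\lambda(\Delta)}$. Since $\mathcal V(\beta)<\infty$, the form $Q$ is almost surely positive definite. Hence $\pi:=e^{-\beta D^\lambda}/\mathcal V(\beta)$ is a mixture of centered Gaussian pdfs.

We have $\pi(0)=1/\mathcal V(\beta)$. Jensen's inequality and (7) give

$$\mathbb E_\pi[\beta D^\lambda]\le2\log\frac{\mathcal V(\beta/2)}{\mathcal V(\beta)}\le3k .$$

The average of $\mathcal V(\beta)\gamma(0)+\beta\,\mathbb E_\gamma D^\lambda/(3k)$ over the mixture components $\gamma$ is therefore at most $2$. Choose a component for which this quantity is at most $2$. ■

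For $p_w(w)>0$, introduce the symmetrized likelihood factor

$$f_j(w,v):=\frac{\sqrt{p_j(E_j(w-v))\,p_j(E_j(w+v))}}{p_j(E_jw)} .$$

As a function of $v$, it is even, log-concave and at most one. Its numerator vanishes wherever its denominator does, so $\mathbb E_wf_j(w,v)=\rho_j(2v)$.

For a centered Gaussian $\Delta\sim\gamma$, put

$$g_j(w,z):=\mathbb E_\gamma f_j(w,\Delta z),\qquad\varepsilon_j(z):=\mathbb E_\gamma H_j(\Delta z),\qquad\varepsilon:=\sum_j\varepsilon_j .$$

*Lemma 4:* For every $z$, we have $\mathbb E_w\big[g_j(w,z)^{-1/(4b)}\big]\le e^{140\varepsilon_j(z)}$.

*Proof:* Write $\epsilon=\varepsilon_j(z)$ and $g^{(s)}=\mathbb E_\gamma f_j(w,s\Delta z)$ for $0<s\le1$, with $g=g^{(1)}$. By Lemma 1 and (1),

$$\mathbb E_w[1-g^{(s)}]=\mathbb E_\gamma[1-\rho_j(2s\Delta z)]\le20\sqrt s\,\epsilon .$$

The vector $E_j\Delta z$ is distributed as a linear image of $\mathcal N(0,I_{n_j})$. The pdf of $\mathcal N(0,s^2I_{n_j})$ is at most $s^{-b}$ times that of $\mathcal N(0,I_{n_j})$, so $g\ge s^bg^{(s)}$. Taking $s=e^{-u/b}$ gives

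$$\Pr(2g<e^{-u})\le\Pr(g^{(s)}<1/2)\le40\epsilon\,e^{-u/(2b)}\qquad(u\ge0).$$

Integrating this tail yields

$$\mathbb E\big[g^{-1/(4b)};\,g<1/2\big]\le2^{1/4}\cdot80\epsilon\le100\epsilon .$$

On $\{g\ge1/2\}$, we have $g^{-1/(4b)}\le1+2(1-g)$. The whole expectation is thus at most $1+140\epsilon$. ■

*Lemma 5:* With probability at least $1-\delta/2$,

$$\int F\ge\mathcal V(b\kappa)\,e^{-C(k+b\log(1/\delta))}.$$

*Proof:* Take $\gamma$ from Lemma 3 with $\beta=b\kappa$. The arithmetic–geometric mean inequality, (6) and $f_j\le1$ give

$$\int F\ge\int\sqrt{F(\Delta)F(-\Delta)}\,d\Delta\ge\frac1{\gamma(0)}\,\mathbb E_\gamma\Big[e^{-\lambda|\Delta|^2/4}\prod_{\ell,t,j}f_j\big(w_t^{(\ell)},\Delta z_t^{(\ell)}\big)\Big].$$

Apply (F4) with the data held fixed, and then Jensen's inequality to the first factor. This yields

$$\int F\ge\tfrac12\mathcal V(b\kappa)\,e^{-3k/2}\prod_{\ell,t,j}g_j\big(w_t^{(\ell)},z_t^{(\ell)}\big). \tag{8}$$

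Order the transitions lexicographically in $(\ell,t)$. Each regressor is determined by the past, and the new noise blocks are independent of the past and of each other. By Lemma 4, the partial products of $g_j^{-1/(4b)}e^{-140\varepsilon_j}$ form a supermartingale. Hence, with probability at least $1-\delta/4$,

$$-\sum_{\ell,t,j}\log g_j\le4b\big(140Y+\log(4/\delta)\big),\qquad Y:=\sum_{\ell,t}\varepsilon\big(z_t^{(\ell)}\big). \tag{9}$$

By (8) and (9), it suffices to show that $Y\le C\kappa\,\mathbb E_\gamma D$ with probability at least $1-\delta/4$, because $\kappa\,\mathbb E_\gamma D\le6k/b$. By (2), $\mathbb EY\le\mathbb E_\gamma D$. Markov's inequality therefore settles the case $\kappa\ne1$.

For the remaining case, note that $\chi(X^2)\le(1+X^2/\sigma^2)\chi(\sigma^2)$ for $\sigma>0$. Together with (F2) and Minkowski's inequality, this gives, for any centered Gaussian $\gamma$ and $p\ge1$,

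$$\|\varepsilon(z_t)\|_{L^p}\le Cp^2\,\mathbb E_\gamma D_t/N. \tag{10}$$

Summing over $t$, we can write $Y=C(\mathbb E_\gamma D/N)\sum_\ell V_\ell$, where the $V_\ell\ge0$ are i.i.d. and $\mathbb Ee^{\sqrt{V_\ell}}\le2$.

Let $V_\ell':=\min\{V_\ell,N\}$. Since $V_\ell'/\sqrt N\le\sqrt{V_\ell}$ and $e^x\le1+xe^x$, we have $\mathbb Ee^{V_\ell'/(2\sqrt N)}\le1+C/\sqrt N$. Chernoff's bound for $\sum_\ell V'_\ell$ and a union bound for the truncation give

$$\Pr\Big(\sum_\ell V_\ell>CN\Big)\le(2N+1)e^{-\sqrt N}.$$

This is at most $\delta/4$ when $\kappa=1$. ■

We now state the main result.

*Theorem 2:* Suppose that Assumptions 1 and 2 hold. Let $(A,B)$ be arbitrary, $N\ge n$, $\lambda\ge0$ and $\delta\in(0,1/2]$. Set

$$R:=k\log(2b\kappa)+b\log(1/\delta)+\lambda|\theta_*|^2,\qquad r:=C\kappa R,$$

where $C$ is a sufficiently large universal constant. With probability at least $1-\delta$,

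$$\Pi\big(D(\theta-\theta_*)>r\big)\le e^{-R}\le\delta, \tag{11}$$

and every MAP estimator satisfies

$$D(\tilde\theta-\theta_*)\le r. \tag{12}$$

*Proof:* Apply Theorem 1 with $r_0=r/10$, and let $\mathcal E$ be the event (4). Put $a:=c_1r_0/\kappa$. By the choice of $r$, this is an arbitrarily large universal multiple of $R$.

We first bound the mass of $F$ outside $\mathcal B$. For fixed $\Delta$, let

$$\mathcal M(\Delta):=\prod_{\ell,t}\frac1{\rho(\Delta z_t^{(\ell)})}\sqrt{\frac{p_w(w_t^{(\ell)}-\Delta z_t^{(\ell)})}{p_w(w_t^{(\ell)})}},$$

where any factor with $\rho=0$ is replaced by one. Each factor has conditional mean one, so $\mathbb E\mathcal M(\Delta)=1$. Also, $\sqrt{\Lambda(\Delta)}=\mathcal M(\Delta)e^{-\Psi(\Delta)}$ almost surely.

By (6), $F(\Delta)\le e^{\lambda|\theta_*|^2/2}\sqrt{\Lambda(\Delta)}\,e^{-\lambda|\Delta|^2/8}$. Tonelli's theorem and (4) therefore give

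$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{\mathcal B^c}F\Big]\le e^{\lambda|\theta_*|^2/2}\int_{\mathcal B^c}e^{-a\|\Delta\|_{\mathcal B}}\,d\Delta .$$

Since $a\ge2k$,

$$\int_{\mathcal B^c}e^{-a\|\Delta\|_{\mathcal B}}d\Delta\le e^{-a/2}\int e^{-a\|\Delta\|_{\mathcal B}/2}d\Delta=e^{-a/2}k!\,(2/a)^k\operatorname{vol}\mathcal B\le e^{-a/2}\operatorname{vol}\mathcal B .$$

With $\beta_0:=c_1/(4\kappa)$, inequality (7) gives

$$\operatorname{vol}\mathcal B\le e^{\beta_0r_0}\mathcal V(\beta_0)\le e^{a/4}(4b\kappa^2/c_1)^{2k}\,\mathcal V(b\kappa).$$

Combine Markov's inequality at level $\delta/4$ with Theorem 1 and Lemma 5. With probability at least $1-\delta$,

$$\frac{\int_{\mathcal B^c}F}{\int F}\le e^{-a/4+CR}\le e^{-a/8}. \tag{13}$$

We next turn (13) into a pointwise bound on the potential. Let $D^\lambda(\Delta_0)>10r_0$ and $u:=\tilde U(\theta_*+\Delta_0)-\min\tilde U$. For $\Delta\in\mathcal B$ and $\Delta':=(\Delta_0+\Delta)/2$, property (1) gives

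$$D^\lambda(\Delta_0)\le8D^\lambda(\Delta')+2r_0 .$$

Hence $\Delta'\notin\mathcal B$. By log-concavity,

$$F(\Delta')\ge\sqrt{F(\Delta_0)F(\Delta)}\ge e^{-u/4}F(\Delta).$$

Integrating over $\Delta\in\mathcal B$ yields $\int_{\mathcal B^c}F\ge2^{-k}e^{-u/4}\int_{\mathcal B}F$. By (13), $e^{-u/4}\le2^{k+1}e^{-a/8}$, and so $u\ge a/4$.

Thus $\tilde U\ge\min\tilde U+a/4$ throughout $\{D(\theta-\theta_*)>r\}$. This set contains no minimizer. By (F3), its posterior mass is at most $2^ke^{-a/8}\le e^{-R}$. ■

Lemma 2 immediately gives the following norm bounds.

*Corollary 1:* Suppose that (3) holds. Every $\Delta$ with $D(\Delta)\le r$, and hence every error allowed by (11) and (12), satisfies

$$|M\Delta|\le\frac C{\sqrt{\tilde\lambda_{\min}}}\Big(\frac r{c_0Nq}\Big)^{1/\alpha}\qquad\text{if }c_0Nq\ge Cr,$$

$$\Big(\sum_t|M\Delta\Sigma_t^{1/2}|^2\Big)^{1/2}\le C\Big(\frac r{c_0N}\Big)^{1/\alpha}\qquad\text{if }c_0N\ge Cr.$$

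*Example 1 (any log-concave disturbance):* Once $Nq\ge Cr$,

$$|\Delta|^2\le\frac{C\lambda_{\max}(W)\,r}{\tilde\lambda_{\min}Nq}.$$

Since $\delta$ is arbitrary, both limits in [1, Theorem 2] equal zero for every $T\ge L+2$. Moreover, $r$ does not depend on $T$. The error is therefore $O_P(T^{-1/2})$ already for $N=n$.

*Example 2 (finite Fisher information):* Suppose that $\sqrt{p_w}$ has a square-integrable weak gradient, and let $J:=4\int\nabla\sqrt{p_w}\,\nabla\sqrt{p_w}^{\top}$. Then $h^2(v)=v^\top Jv/8+o(|v|^2)$. So (3) holds with $\alpha=2$, $M=J^{1/2}/s_0$ and $c_0=s_0^2/16$, for some $s_0>0$ depending only on $p_w$. Consequently,

$$|J^{1/2}\Delta|^2\le\frac{Cr}{\tilde\lambda_{\min}Nq}\ \text{ if }Nq\ge\frac{Cr}{s_0^2},\qquad N\sum_t\operatorname{tr}(J\Delta\Sigma_t\Delta^\top)\le Cr\ \text{ if }N\ge\frac{Cr}{s_0^2}.$$

The last quadratic form is the Fisher information of the whole experiment.

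*Example 3 (uniform disturbance):* For the cube $[-1/2,1/2]^n$, we have $b=1$ and $\rho(v)=\prod_i(1-|v_i|)_+\le e^{-|v|}$. Thus (3) holds with $\alpha=1$, $M=I_n$ and $c_0=1/2$. If $\lambda=0$, $\kappa=1$ and $Nq\ge Cr$, then

$$|\Delta|\le\frac{C\,(k+\log(1/\delta))}{\sqrt{\tilde\lambda_{\min}}\;Nq}.$$

Here every parameter consistent with the data is a MAP estimator, so the bound covers the entire membership set.

## IV. Lower Bounds

### A. Optimality of the Radius

We need a dimension-free bound on the information in one transition. Write $\operatorname{Ent}$ for differential entropy.

*Lemma 6:* Let $G\sim\mathcal N(0,S)$, with $S\succ0$, be independent of $w\sim p_w$, and let $\epsilon:=\mathbb EH(G)$. Then

$$\operatorname{Ent}(G+w)-\operatorname{Ent}(w)\le C(\epsilon+\epsilon^4).$$

*Proof:* Write $G=S^{1/2}g$, and let $e^{-V}$ be the pdf of $y:=g+S^{-1/2}w$. Differentiation gives

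$$\nabla V(y)=\mathbb E[g\mid y],\qquad\nabla^2V(y)=I_n-\operatorname{Cov}(g\mid y).$$

Since $V$ is convex, both $\nabla^2V$ and $\operatorname{Cov}(g\mid y)$ lie between $0$ and $I_n$.

The Brascamp–Lieb inequality [17] states that $\operatorname{Var}f(y)\le\mathbb E\langle(\nabla^2V)^{-1}\nabla f,\nabla f\rangle$. Taking $f=|\nabla V|$ gives $\operatorname{Var}|\nabla V(y)|\le1$. If the Hessian is singular, add a small quadratic to the potential and pass to the limit.

When $|\nabla V(y)|\ge4$, Chebyshev's inequality in the direction of $\nabla V(y)$ shows that the conditional law of $g$ is at total variation distance at least $1/2$ from $\mathcal N(0,I_n)$. The mean of this distance is the distance between the law of $(g,y)$ and the product of its marginals. For an independent copy $G'$ of $G$, it is therefore at most

$$\mathbb E\operatorname{TV}\big(p_w(\cdot-G),p_w(\cdot-G')\big)\le\sqrt{2\,\mathbb Eh^2(G-G')}\le\sqrt{20\epsilon}.$$

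Suppose that $\epsilon\le1/320$. Then $|\nabla V(y)|$ has a median at most $4$ and variance at most $1$, so

$$\mathcal J(S):=\mathbb E|\nabla V(y)|^2\le26 .$$

The same argument applies to $l=\lfloor1/(320\epsilon)\rfloor$ independent copies of $(g,w)$, because products preserve log-concavity and $h^2$ is subadditive over products. It gives $l\mathcal J(S)\le26$. Hence $\mathcal J(S)\le C\epsilon$.

By de Bruijn's identity [20], the concave function $\mathcal I(s):=\operatorname{Ent}(\sqrt s\,G+w)-\operatorname{Ent}(w)$ satisfies

$$\mathcal I(s)=\int_0^s\frac{\mathcal J(uS)}{2u}\,du .$$

By (1), $\mathbb EH(\sqrt u\,G)\le u^{1/4}\epsilon$ for $u\le1$. Thus $\mathcal I(1)\le C\epsilon$ when $\epsilon\le1/320$. Otherwise, take $s=(320\epsilon)^{-4}$ and use concavity to get $\mathcal I(1)\le\mathcal I(s)/s\le C\epsilon^4$. ■

*Theorem 3:* Suppose that Assumptions 1 and 2 hold. Let $\delta\in(0,1/8]$, $R_0:=k+\log(1/\delta)$ and $N\ge CR_0$. For every $\theta_*$ and every estimator $\hat\theta$, there is a $\theta$ with $D(\theta-\theta_*)\le60R_0$ such that

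$$\Pr\nolimits_\theta\big(D(\hat\theta-\theta)\ge cR_0\big)>\delta .$$

Here $D$ is computed at $\theta_*$. Computing it at $\theta$ changes it by a factor of at most $144$.

*Proof:* The Hellinger chain rule [22], [23] states that the squared Hellinger distance between two process laws is at most a universal constant times the expected sum, under either law, of the squared Hellinger distances between their transition kernels. By (2), the laws of one rollout under $\theta_*$ and $\theta_*+\Delta$ therefore have Hellinger affinity at least

$$1-CD(\Delta)/N. \tag{14}$$

If $D(\Delta)\le60R_0$, their total variation distance is then below $1/3$.

Let $\sigma,\sigma'$ be the standard deviations of $a^\top z_t$ under these two laws, in either order, with $\sigma>0$. Under the first law, $|a^\top z_t|>\sigma/4$ has probability at least $1/2$ by (F2). Under the second, $|a^\top z_t|>3\sigma'$ has probability at most $1/9$. Hence $\sigma\le12\sigma'$. The matrices $\Sigma_t$, and so the functionals $D_t$, agree within a factor of $144$.

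It now suffices to prove the bound separately with thresholds $ck$ and $c\log(1/\delta)$.

*The term $k$.* Take $\gamma$ from Lemma 3 with $\lambda=0$ and $\beta=1$, and draw $\theta=\theta_*+\Delta$ with $\Delta\sim\gamma$. With probability at least $9/10$, we have $D(\Delta)\le60k$. For such $\Delta$, (10), the comparison above and $N\ge k$ give

$$\mathbb E_\theta\sum_{\ell,t}\big[\varepsilon(z_t^{(\ell)})+\varepsilon(z_t^{(\ell)})^4\big]\le C'k$$

for a universal $C'$. Stop the experiment just before the first transition at which this running sum would exceed $10C'k$. This decision depends only on past observations. The probability that $D(\Delta)\le60k$ and the experiment stops early is at most $1/10$.

Given the past, $\Delta$ has a log-concave density with respect to $\gamma$. Hargé's theorem [21] states that any such law satisfies $\mathbb Ef(\Delta-\mathbb E\Delta)\le\mathbb E_\gamma f$ for all convex $f$. Let $z\ne0$ be the next regressor, and let $e^{-V}$ be the pdf of $\Delta'z+w$ for an independent $\Delta'\sim\gamma$. Since $V$ is convex, Gibbs' inequality and Hargé's theorem give, conditionally on the past,

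$$\operatorname{Ent}(\Delta z+w)\le\mathbb EV\big((\Delta-\mathbb E\Delta)z+w\big)\le\operatorname{Ent}(\Delta'z+w).$$

By Lemma 6, this transition contributes at most $C(\varepsilon(z)+\varepsilon(z)^4)$ to the mutual information with $\Delta$. The stopped data therefore carry mutual information at most $Ck$.

For $\beta\ge1$, Lemma 3 and (7) show that every translate of $\{D\le k/\beta\}$ has $\gamma$-measure at most

$$2e^k\,\mathcal V(\beta)/\mathcal V(1)\le2e^k\beta^{-k/2}.$$

Choose $\beta$ to be a large universal constant. By Fano's inequality, an estimator based on the stopped data has $D$-error at most $k/\beta$ with probability at most

$$\frac{Ck+\log2}{(k/2)\log\beta-k-\log2}\le\frac1{10}.$$

Apply this to the estimator that equals $\hat\theta$ when there is no early stop and zero otherwise. With probability at least $7/10$, both $D(\Delta)\le60k$ and $D(\hat\theta-\theta)>k/\beta$ hold. Hence some $\theta$ in the stated neighborhood has failure probability at least $7/10$.

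*The term $\log(1/\delta)$.* Choose $\Delta$ with $D(\Delta)=u:=c\log(1/\delta)$. By (14), for small $c$ the two $N$-rollout laws have affinity at least $\delta^{1/8}$. The two error probabilities of any test between them then sum to at least $\delta^{1/4}/2>2\delta$. By (1), the events

$$\{D(\hat\theta-\theta_*)<u/4\},\qquad\{D(\hat\theta-\theta_*-\Delta)<u/4\}$$

are disjoint. So one of them fails with probability greater than $\delta$ under its own parameter. ■

*Remark 2:* Suppose that $\kappa=1$, $N\ge CR_0$ and $\lambda|\theta_*|^2\le Ck$. For $b=1$, Theorems 2 and 3 match up to a universal constant, jointly in the dimensions, the confidence level, the horizon, the system and the density. For general $b$ and fixed $\delta$, they match up to a factor $O(\log 2n)$.

### B. Optimality of the Number of Rollouts

The following example adapts the least squares counterexample of [3], [4] to the posterior, to non-Gaussian noise and to $n-1$ rollouts.

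*Theorem 4:* Suppose that $\phi:=-\log p_w$ is twice continuously differentiable, with $\underline mI_n\preceq\nabla^2\phi\preceq\overline mI_n$ and $\underline m>0$. Let $A=2I_n$, $B=0$, $\lambda>0$ and $1\le N<n$. There is an $r_*>0$ such that, as $T\to\infty$,

$$\Pr(|\tilde\theta-\theta_*|\le r_*)\to0,\qquad\Pi(|\theta-\theta_*|\le r_*)\to0\ \text{ in probability}.$$

*Proof:* In this proof, constants may depend on everything except $T$ and $r_*$. All estimates hold with probability tending to one, uniformly in $\theta$. We omit the rollout index.

Solving the dynamics backward gives

$$x_t=2^{t-T}x_T+e_t,\qquad e_t:=-\sum_{s=t}^{T-1}2^{t-s-1}w_s .$$

Young's inequality gives $\sum_{\ell,t}|e_t|^2\le\sum_{\ell,t}|w_t|^2\le CT$. Taking expectations shows that $\sum_{\ell,t}2^{t-T}|e_t|=O_P(1)$.

Integration by parts gives $\mathbb E[\nabla\phi(w_t)w_t^\top]=I_n$, and the corresponding terms with $s>t$ have mean zero. Applying the law of large numbers to each lag, whose weights are summable, we get

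$$-\frac1{NT}\sum_{\ell,t}\nabla\phi(w_t)e_t^\top\to\tfrac12I_n\quad\text{in probability}. \tag{15}$$

Let $\theta=\theta_*+\Delta$ satisfy $|\Delta|\le r_*\le1$ and $\tilde U(\theta)\le\tilde U(\theta_*)+T$. The quadratic growth of $\phi$ implies $\sum_{\ell,t}|\Delta z_t|^2\le CT$. Put $\Delta_i:=\Delta\,[I_n\ \ K_i^\top]^\top$. The last $L$ transitions show that $|\Delta_ix_T|\le C\sqrt T$ for every $i$. Hence $|\Delta z_t|\le C2^{t-T}\sqrt T+Cr_*|e_t|$, and

$$\sum_{\ell,t}|\Delta z_t|\,|e_t|\le O_P(\sqrt T)+Cr_*T. \tag{16}$$

Since $N<n$, there is a unit vector $v$ orthogonal to all the final states $x_T^{(\ell)}$. The direction $G:=[vv^\top\ \ 0]$ satisfies $Gz_t=vv^\top e_t$. By (15), (16) and the Lipschitz continuity of $\nabla\phi$, for small $r_*$ we have

$$\partial_G\tilde U(\theta)=\lambda\langle\theta,G\rangle-\sum_{\ell,t}v^\top\nabla\phi(w_t-\Delta z_t)\,e_t^\top v\ge T/4 .$$

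Everywhere, $\partial_G^2\tilde U\le\lambda+\overline m\sum_{\ell,t}|e_t|^2\le CT$. A step along $-G$ therefore lowers $\tilde U$ by at least $cT$.

The remaining points of the ball satisfy $\tilde U(\theta)>\tilde U(\theta_*)+T$. Thus $\tilde U\ge\min\tilde U+cT$ on the whole ball. The ball contains no minimizer, and by (F3) its posterior mass is at most $2^ke^{-cT/2}$. ■

## V. Conclusions

We have shown that the posterior and the MAP estimator of [1] concentrate in finite samples for every linear system and every log-concave disturbance, and that $n$ is the least number of rollouts for which this holds. In the regime of Remark 2, the radius is optimal at every system when the noise coordinates are independent.

Three questions remain open: (i) whether the factors $\log(2b)$ and $b$ can be removed for dependent coordinates, (ii) the best value of $\kappa$ when $N$ is close to $n$, and (iii) whether the lower bound extends to fewer than $Ck$ rollouts.
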